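\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\Cau}[1]{\mathcal{C}(#1)}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\TX}{\mathcal{T}(\mathcal{X})}

\title{On the Characterization of a Flat Triangular Form\\ Based on the Extended Chained Form: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gst\"ottner, Kolar and Sch\"oberl characterized the two-input affine input systems that are static feedback equivalent to an extended chained form with integrator chains attached at both ends. We give a short, complete proof of their theorem in its original setting: smooth systems, distributions of constant dimension, and local equivalence around generic points. Beyond elementary calculus, the proof uses only the Frobenius theorem. All new coordinates are obtained as iterated Lie derivatives of two functions.
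\end{abstract}

\section{Introduction}

A control system $\dot x=f(x,u)$ with $m$ inputs is called flat if its state and input can be recovered from the time derivatives of a flat output, which consists of $m$ differentially independent functions of $x$, $u$ and derivatives of $u$. The notion is due to \citet{FLMR}. One way to establish flatness is to bring the system into a triangular form from which a flat output can be read off.

The basic examples are the Brunovsky normal form, see \citet{JR}, and the chained form, see \citet{MR} and \citet{Murray}. \citet{LXSC} added a triangular drift to the latter. The resulting extended chained form was characterized by \citet{SPR} with differential forms and by \citet{LNR} with vector fields. \citet{GKS21} attached integrator chains to its inputs and to its top variables, and characterized the form obtained in this way. They sketch the sufficiency of their conditions. A detailed proof along similar lines, for input chains whose lengths differ by one, is given in \citet{GKS22}. \citet{HGS} relate both forms to a more general one.

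In this paper, we give a simpler proof of the main result of \citet[Theorem~2]{GKS21}. Before choosing any coordinates, we extend the sequence $G_0\subset G_1\subset\ldots$ of that theorem by one involutive distribution $G_{-1}$. The usual construction of linearizing outputs, applied to the extended sequence, delivers exactly two functions. The whole transformation then follows from them by differentiation. Section~\ref{se:remarks} compares the two proofs and names the sources of the ingredients.

\section{Notation}

We consider affine input systems (AI-systems)
\begin{equation}\label{eq:sys}
\dot x=a(x)+b_1(x)u^1+b_2(x)u^2
\end{equation}
on a manifold $\mathcal X$ with tangent bundle $\TX$. All objects are smooth, all constructions are local, and linear independence is meant pointwise. Static feedback equivalence is equivalence under a change of state coordinates and an invertible feedback $\bar u=\gamma(x)+M(x)u$.

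We write $\Lie_v$ for the Lie derivative along $v$ and $A^\perp$ for the annihilator of a distribution $A$. For a tuple $h$ of functions, $\D h$ and $\Lie_vh$ are taken componentwise. The brackets of $v$ with a basis of $A$ span $[v,A]$, and $[A,A]$ is defined likewise. These spans are only used modulo distributions containing $A$, so the basis does not matter. The derived flag is given by $A^{(0)}=A$ and $A^{(i+1)}=A^{(i)}+[A^{(i)},A^{(i)}]$, and $\overline A$ is the involutive closure. The vector fields $c\in A$ with $[c,A]\subset A$ span the Cauchy characteristic distribution $\Cau A$, which is involutive by the Jacobi identity.

Let $A\subset B$ be distributions. We call functions $h=(h^1,\ldots,h^q)$ \emph{independent on $B/A$} if their differentials annihilate $A$ and have linearly independent restrictions to $B$. If moreover $q=\dim B-\dim A$, that is, if $A^\perp=B^\perp\oplus\Span{\D h}$, we call them \emph{coordinates on $B/A$}.

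\section{Known results}

By the Frobenius theorem, the annihilator of an involutive distribution $A$ of constant dimension is locally spanned by differentials of functions. For such an $A$, any tuple which is independent on $B/A$, including the empty one, can therefore be completed to coordinates on $B/A$. We also use two standard identities for a one-form $\omega$ and vector fields $v,w$:
\begin{align}
(\Lie_v\omega)(w)&=\Lie_v(\omega(w))-\omega([v,w]),\label{eq:lie}\\
\D\omega(v,w)&=-\omega([v,w])\qquad\text{if }\omega(v)=\omega(w)=0.\label{eq:ext}
\end{align}

\section{The flat triangular form}

The state of the triangular form consists of three blocks $x_1$, $z$ and $x_3$:
\begin{subequations}\label{eq:form}
\begin{align}
\dot x_{1,j}^i&=x_{1,j}^{i+1},&&i=1,\ldots,n_{1,j},\quad j=1,2,\label{eq:f1}\\
\dot z^1&=x_{3,2}^1,\qquad \dot z^r=x_{3,1}^1,\label{eq:f2a}\\
\dot z^j&=z^{j+1}x_{3,2}^1+\alpha^j(x_1,z^1,\ldots,z^{j+1}),&&j=2,\ldots,r-1,\label{eq:f2b}\\
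\dot x_{3,j}^i&=x_{3,j}^{i+1},&&i=1,\ldots,k,\quad j=1,2.\label{eq:f3}
\end{align}
\end{subequations}
Here $n_{1,1},n_{1,2},k\geq0$ and $r\geq3$. The symbol $x_{1,j}^{n_{1,j}+1}$ stands for $z^j$, and $x_{3,j}^{k+1}$ stands for $u^j$. Thus two integrator chains of length $k$ drive an extended chained form, whose top variables $z^1,z^2$ drive two chains of arbitrary lengths. In \citet{GKS21}, $z$, $r$ and $k$ are called $x_2$, $n_2$ and $n_3$.

The pair $(x_{1,1}^1,x_{1,2}^1)$ is a flat output wherever all $x_{3,2}^1+\partial_{z^{j+1}}\alpha^j$ are nonzero. Indeed, its derivatives give $x_1,z^1,z^2,x_{3,2}^1$, the equations \eqref{eq:f2b} then give $z^3,\ldots,z^r$, and further differentiation gives $x_3$ and $u$.

\section{Characterization of the triangular form}

For the system \eqref{eq:sys}, put $D_0=0$, $D_1=\Span{b_1,b_2}$ and $D_{i+1}=D_i+[a,D_i]$ for $i\geq 1$. Let $D=D_{k+1}$ be the first member of this sequence that is not involutive; its existence is part of the conditions below. Let $r\geq3$ be minimal with $D^{(r-2)}=\overline D$, and put $G_0=\overline D$ and $G_{i+1}=G_i+[a,G_i]$ for $i\geq0$.

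\begin{thm}[\citealp{GKS21}]\label{thm:main}
Assume that the distributions $D_i$, $i\leq k+1$, and all distributions occurring below have constant dimension. Then \eqref{eq:sys} is locally static feedback equivalent to \eqref{eq:form}, around every point of an open and dense set, if and only if
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{a} $\Cau D=D_k$;
\item\label{b} $\dim D^{(i)}=\dim D+i$ for $i=1,\ldots,r-2$;
\item\label{c} the drift obeys
\begin{gather}
[a,\Cau{D^{(i)}}]\subset D^{(i)},\qquad i=1,\ldots,r-3,\label{eq:comp}\\
\dim(\overline D+[a,D^{(r-3)}])=\dim\overline D+1;\label{eq:coup}
\end{gather}
\item\label{d} every $G_i$, $i\geq1$, is involutive;
\item\label{e} $G_s=\TX$ for some $s$.
\end{enumerate}
If $\overline D=\TX$, then \eqref{eq:coup}, \ref{d} and \ref{e} are dropped, and $n_{1,1}=n_{1,2}=0$.
\end{thm}

It will be convenient to number the derived flag from the top. We write $E_j=D^{(r-1-j)}$, so that
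\[
D=E_{r-1}\subset\ldots\subset E_2\subset E_1=G_0 .
\]

\subsection{Determining flat outputs and the transformation}

Suppose that the conditions of Theorem~\ref{thm:main} hold. Define
\begin{equation}\label{eq:G}
G_{-1}=\begin{cases}
\{v\in E_2:[a,v]\in G_0\}&\text{if }G_0\neq\TX,\\
\{v\in E_2:\Lie_v\psi=0\}&\text{if }G_0=\TX,
\end{cases}
\end{equation}
where $\psi$ is any function which is independent on $E_2/\Cau{E_2}$. In Step~2 of the proof, the sequence $G_{-1}\subset G_0\subset\ldots\subset G_s$ yields a flat output $(y^1,y^2)$ and the lengths $n_{1,1},n_{1,2}$. With a vector field $g\in D$ normalized by $\Lie_gz^1=1$, the state transformation is
\begin{equation}\label{eq:trafo}
\begin{aligned}
x_{1,j}^i&=\Lie_a^{i-1}y^j,\qquad z^j=\Lie_a^{n_{1,j}}y^j,&&i=1,\ldots,n_{1,j},\quad j=1,2,\\
z^j&=\Lie_g^{j-2}z^2,&&j=3,\ldots,r,\\
x_{3,1}^i&=\Lie_a^iz^r,\qquad x_{3,2}^i=\Lie_a^iz^1,&&i=1,\ldots,k.
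\end{aligned}
\end{equation}
Only the normalization of $g$ can fail at some points. This allows us to identify the open and dense set in the theorem.

\begin{cor}\label{cor:reg}
Let the assumptions and conditions of Theorem~\ref{thm:main} hold. Then \eqref{eq:sys} is static feedback equivalent to \eqref{eq:form} around a given point $p$ if and only if, at $p$,
\[
[a,D]\not\subset\overline D\quad\text{in case }\overline D\neq\TX,\qquad\quad
D\not\subset\Cau{E_2}\quad\text{in case }\overline D=\TX.
\]
\end{cor}

For the extended chained form itself, this is condition (Ch3) of \citet[Theorem~1]{LNR}.

\subsection{Remarks and limitations}\label{se:remarks}

The proof in \citet{GKS21} starts from two lemmas on the Cauchy characteristics of the whole derived flag, one of which goes back to \citet{Cartan}. It straightens out these characteristics simultaneously with $D_1,\ldots,D_k$ and the $G_i$, and then follows the system equations through successive changes of coordinates. The top variables are treated in three cases, according to the number of nonempty chains in \eqref{eq:f1}, with the help of the description of flat outputs of chained systems by \citet{LR}.

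The proof below assumes none of these results, and it needs neither simultaneous straightening nor intermediate forms of the system. The three cases are handled together, and the only distinction left is the one in \eqref{eq:G}, which the theorem itself makes. Of Cartan's lemma, we need in advance only the dimension of the single distribution $\Cau{E_2}$, which we obtain by linear algebra. The other characteristics come out of the induction that produces the coordinates.

Several ingredients are classical. Lemma~\ref{lem} and its use in Step~2 are the standard mechanism of static feedback linearization, see \citet{JR} and \citet{NvdS}. The dimension of $\Cau{E_2}$ is familiar from the theory of Goursat flags, see \citet{MZ}. Involutive subdistributions of corank one are central in \citet{PLR} and \citet{LR}. In fact, $G_{-1}$ is the distribution $L$ of \citet{GKS21}, who derive it from top variables chosen beforehand. Generating contact coordinates by differentiation along a normalized vector field is also well known, see for example \citet{Vas}. Our contribution is the order of the construction, with $G_{-1}$ first, and the short verification that this order permits. We do not treat points at which the dimensions of the distributions change, or input chains of different lengths.

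\subsection{Proof of Theorem \ref{thm:main}}

One lemma serves for the integrator chains at both ends.

\begin{lem}\label{lem}
Let $A\subset B$ be distributions with $[a,A]\subset B$, and let $B'=B+[a,B]$. If $h$ is independent on $B'/B$, then $\Lie_ah$ is independent on $B/A$.
\end{lem}

\begin{proof}
For $w\in B$, \eqref{eq:lie} gives $(\D\Lie_ah)(w)=-\D h([a,w])$. This vanishes for $w\in A$. If a linear combination of the $\D\Lie_ah^i$ annihilates $B$ at a point, then the same combination of the $\D h^i$ annihilates $[a,B]$, and hence $B'$, at that point. Its coefficients are therefore zero.
\end{proof}

\noindent\emph{Necessity.} A feedback preserves $D_1$ and adds a vector field $\beta\in D_1$ to $a$. We have $[\beta,A]\subset A$ for every involutive $A\supset D_1$, and $[\beta,\Cau{E_j}]\subset E_j$ because $\beta\in E_j$. Hence the conditions are feedback invariant. Since the dimensions are constant, the conditions hold everywhere once they hold on a dense set. It thus suffices to check them for \eqref{eq:form} at generic points. Put
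\[
g=\partial_{z^1}+z^3\partial_{z^2}+\ldots+z^r\partial_{z^{r-1}},\qquad
V_j=\Span{\partial_{x_3},\partial_{z^j},\ldots,\partial_{z^r}},\quad j=1,\ldots,r+1 .
\]

\paragraph{Items \ref{a} and \ref{b}.}
For $i\leq k$, $D_i$ is spanned by the $\partial_{x_{3,j}^l}$ with $l>k-i$. Hence $D_k=V_{r+1}$ and $D_{k+1}=V_r+\Span g$. From $[\partial_{z^{j+1}},g]=\partial_{z^j}$, $j=2,\ldots,r-1$, we obtain
\[
E_j=V_{j+1}+\Span g\quad(1\leq j\leq r-1),\qquad \Cau{E_j}=V_{j+2}\quad(2\leq j\leq r-1),
\]
and $E_1=V_1$ is involutive. Both items follow.

\paragraph{Item \ref{c}.}
For $l\geq3$, the variable $z^l$ enters only the right-hand sides for $z^{l-1},\ldots,z^{r-1}$, so $[a,\partial_{z^l}]\in V_{l-1}$. Together with $[a,D_k]\subset D$, this gives $[a,V_{j+2}]\subset E_j$ for $j=1,\ldots,r-1$. The cases $j\geq2$ contain \eqref{eq:comp}. The case $j=1$ shows that
\begin{equation}\label{eq:ag}
G_0+[a,E_2]=G_0+\Span{[g,a]}.
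\end{equation}
Modulo $G_0$, the field $[g,a]$ equals $\partial_{x_{1,1}^{n_{1,1}}}+z^3\partial_{x_{1,2}^{n_{1,2}}}$, where the term of an empty chain is left out. Unless both chains are empty, it is nonzero for $z^3\neq0$, which gives \eqref{eq:coup}.

\paragraph{Items \ref{d} and \ref{e}.}
$G_i$ is spanned by $V_1$ and the $\partial_{x_{1,j}^l}$ with $l>n_{1,j}-i$. It is involutive, and it equals $\TX$ for large $i$.

\bigskip
\noindent\emph{Sufficiency.} Let the conditions hold, with $s=0$ if $G_0=\TX$. We first record two facts. Since $D_{i+1}$ is spanned by $D_i$ and the $i$-fold brackets of $a$ with $b_1$ and $b_2$, we have
\begin{equation}\label{eq:two}
\dim D_{i+1}-\dim D_i\leq2,\qquad i=0,\ldots,k.
\end{equation}
Since \ref{a} gives $[a,\Cau D]\subset D$, condition \eqref{eq:comp} extends to
\begin{equation}\label{eq:comp2}
[a,\Cau{E_j}]\subset E_j,\qquad j=2,\ldots,r-1.
\end{equation}

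\paragraph{Step 1: The distribution $G_{-1}$.}
We show that $G_{-1}$ is involutive and has codimension one in $E_2$.

The Lie bracket modulo $E_2$ is a skew-symmetric bilinear form on $E_2$ with values in the line bundle $E_1/E_2$. By \ref{b} it is nonzero at every point, so its kernel has codimension at least two. The codimension is also at most two. For $r=3$, this follows from \ref{a} and \eqref{eq:two}. For $r\geq4$, the form vanishes on the hyperplane $E_3$, because $[E_3,E_3]\subset E_2$. The kernel then contains every vector of $E_3$ that pairs to zero with one fixed vector of $E_2\setminus E_3$. Thus the kernel, which is $C=\Cau{E_2}$, has codimension two in $E_2$. In particular, a function $\psi$ as in \eqref{eq:G} exists by the Frobenius theorem.

In the first line of \eqref{eq:G}, the map $v\mapsto[a,v]\bmod G_0$ on $E_2$ is linear over functions. It has rank one by \eqref{eq:coup} and vanishes on $C$ by \eqref{eq:comp2}. In the second line, the map $v\mapsto\Lie_v\psi$ has the same properties by the choice of $\psi$. Hence $C\subset G_{-1}\subset E_2$, each with codimension one. So $G_{-1}$ is spanned by $C$ and one more vector field, which implies $[G_{-1},G_{-1}]\subset E_2$. The remaining condition in \eqref{eq:G} also passes from $v,w\in G_{-1}$ to $[v,w]$. This is clear in the second line, and in the first it follows from
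\[
[a,[v,w]]=[[a,v],w]+[v,[a,w]]\in G_0 .
\]
Thus $G_{-1}$ is involutive. Note that $[a,G_{-1}]\subset G_0$ in both lines.

\paragraph{Step 2: The functions $x_1$, $z^1$ and $z^2$.}
We construct coordinates $h_i$ on $G_i/G_{i-1}$ for $i=s,\ldots,0$. Choose $h_s$ by the Frobenius theorem. Given $h_{i+1}$, the tuple $\Lie_ah_{i+1}$ is independent on $G_i/G_{i-1}$ by Lemma~\ref{lem}, and we complete it to $h_i$.

Each freely chosen function $y$ starts a sequence $y,\Lie_ay,\ldots$ which ends in its own entry of $h_0$. Since $h_0$ has $\dim G_0-\dim G_{-1}=2$ entries, exactly two functions $y^1,y^2$ are chosen. Define $n_{1,j}\geq0$ by $y^j\in h_{n_{1,j}}$, and define $x_1,z^1,z^2$ by the first line of \eqref{eq:trafo}. Then $x_1$ consists of $h_s,\ldots,h_1$, and $(z^1,z^2)=h_0$. We thus have bases
\begin{equation}\label{eq:bases}
G_0^\perp=\Span{\D x_1},\qquad G_{-1}^\perp=\Span{\D x_1,\D z^1,\D z^2}.
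\end{equation}
As $b_1,b_2\in G_0$, the equations \eqref{eq:f1} hold.

\paragraph{Step 3: The functions $z^3,\ldots,z^r$.}
The inclusion $D\subset G_{-1}$ cannot hold on a nonempty open set, because $G_{-1}$ is involutive and smaller than $\overline D$. So it fails on an open and dense set, and we work near a point of this set. By \eqref{eq:bases}, $\D z^1$ or $\D z^2$ does not annihilate $D$ there. After exchanging $y^1$ and $y^2$ if necessary, we can choose $g\in D$ with $\Lie_gz^1=1$. For all $j\geq2$ put
\[
z^{j+1}=\Lie_gz^j,\qquad\omega^j=\D z^j-z^{j+1}\D z^1 .
\]
Then $\Lie_g\omega^j=\omega^{j+1}$ and $\D\omega^j=\D z^1\wedge\omega^{j+1}$. We claim that, for $j=2,\ldots,r-1$,
\begin{align}
&\D x_1,\omega^2,\ldots,\omega^j\quad\text{is a basis of }E_j^\perp,\label{eq:A}\\
&\D x_1,\D z^1,\ldots,\D z^{j+1}\quad\text{is a basis of }\Cau{E_j}^\perp.\label{eq:B}
\end{align}
The form $\omega^2$ annihilates $E_2=G_{-1}\oplus\Span g$ and is independent of $\D x_1$. This gives \eqref{eq:A} for $j=2$.

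Assume \eqref{eq:A} for some $j$, and let $v,w\in E_j$. By \eqref{eq:ext}, the forms $\D x_1,\omega^2,\ldots,\omega^{j-1}$ annihilate $[v,w]$, and
\[
\omega^j([v,w])=-(\D z^1\wedge\omega^{j+1})(v,w).
\]
By \ref{b}, at every point some bracket $[v,w]$ lies outside $E_j$. Hence the restrictions of $\D z^1$ and $\omega^{j+1}$ to $E_j$ are linearly independent, and $\Cau{E_j}$ is their common kernel. So $\D x_1,\D z^1,\omega^2,\ldots,\omega^{j+1}$ is a basis of $\Cau{E_j}^\perp$, which is \eqref{eq:B}.

If $j<r-1$ and $w\in E_{j+1}$, then $w$ and $[g,w]$ lie in $E_j$. By \eqref{eq:lie},
\[
\omega^{j+1}(w)=(\Lie_g\omega^j)(w)=0 .
\]
Thus $\omega^{j+1}$ annihilates $E_{j+1}$ but not $E_j$. Since $E_{j+1}$ has codimension one in $E_j$, \eqref{eq:A} follows for $j+1$, and the claim is proved.

\paragraph{Step 4: The drift.}
For $j=2,\ldots,r-1$ put $\alpha^j=\omega^j(a)$. Since $\omega^j$ annihilates $b_1,b_2\in E_j$, the system \eqref{eq:sys} satisfies
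\begin{equation}\label{eq:chain}
\dot z^j=z^{j+1}\dot z^1+\alpha^j .
\end{equation}
Let $c\in\Cau{E_j}$. By \eqref{eq:B}, the functions $z^1,z^j,z^{j+1}$ are constant along $c$, so $\Lie_c\omega^j=0$. Now \eqref{eq:lie} and \eqref{eq:comp2} give
\[
\Lie_c\alpha^j=\omega^j([c,a])=0 .
\]
By \eqref{eq:B} again, $\alpha^j$ is a function of $x_1,z^1,\ldots,z^{j+1}$.

\paragraph{Step 5: The functions $x_3$ and the feedback.}
By \ref{a} and by \eqref{eq:A}, \eqref{eq:B} for $j=r-1$, the differentials of $x_1$ and $z=(z^1,\ldots,z^r)$ are a basis of $D_k^\perp$, and $(z^r,z^1)$ are coordinates on $D_{k+1}/D_k$. Repeated use of Lemma~\ref{lem} shows that the pair
\[
(x_{3,1}^i,x_{3,2}^i)=(\Lie_a^iz^r,\Lie_a^iz^1),\qquad i=1,\ldots,k,
\]
is independent on $D_{k+1-i}/D_{k-i}$. By \eqref{eq:two}, it is a pair of coordinates there. Since $D_0=0$, the functions $(x_1,z,x_3)$ are local coordinates on $\mathcal X$.

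For $0\leq i<k$, the differentials of $\Lie_a^i(z^r,z^1)$ annihilate $D_1$, so the time derivative of this pair is $\Lie_a^{i+1}(z^r,z^1)$. The last pair $h=\Lie_a^k(z^r,z^1)$ is independent on $D_1/D_0$. Therefore
\[
\bar u=\dot h=\Lie_ah+(\Lie_{b_1}h)\,u^1+(\Lie_{b_2}h)\,u^2
\]
is an invertible feedback. With the input $\bar u$ we obtain \eqref{eq:f2a} and \eqref{eq:f3}, also for $k=0$, and \eqref{eq:chain} becomes \eqref{eq:f2b}. This proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
The construction works around every point $p$ at which $D\not\subset G_{-1}$. For $\overline D\neq\TX$, this is the stated condition. For $\overline D=\TX$, the stated condition lets us choose $\psi$ such that $\D\psi$ does not annihilate $D$ at $p$, and then $D\not\subset G_{-1}$ at $p$.

Conversely, suppose that the form \eqref{eq:form} exists around $p$, and take $g\in D$ from the necessity part. Then $g\notin V_4=\Cau{E_2}$ at $p$. If $\overline D\neq\TX$, then \eqref{eq:coup} and \eqref{eq:ag} give $[a,g]\notin\overline D$ at $p$.
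\end{proof}

\section{Example}

We apply \eqref{eq:trafo} to Example~1 of \citet{GKS21},
\begin{align*}
\dot x^1&=x^4+1,&\dot x^3&=x^7-x^8,&\dot x^5&=x^4(x^7-x^8),&\dot x^7&=u^1,\\
\dot x^2&=x^3x^4-x^5,&\dot x^4&=x^6(x^7-x^8+x^1),&\dot x^6&=x^7,&\dot x^8&=u^2 .
\end{align*}
The conditions of Theorem~\ref{thm:main} hold on $\mathbb R^8$ with $k=1$, $r=4$ and $s=1$. With $w=\partial_{x^3}+x^4\partial_{x^5}$ and $C=\Span{\partial_{x^6},\partial_{x^7},\partial_{x^8}}$, we have
\[
D=C+\Span{w+x^6\partial_{x^4}},\qquad E_2=C+\Span{w,\partial_{x^4}},\qquad G_{-1}=C+\Span w,
\]
and $G_0^\perp=\Span{\D x^1,\D x^2}$. Take $(y^1,y^2)=(x^1,x^2)$ and, for $x^6\neq0$, $g=\partial_{x^4}+w/x^6$. Then \eqref{eq:trafo} reads
\begin{gather*}
x_1=(x^1,\,x^2),\qquad z=\bigl(x^4+1,\ x^3x^4-x^5,\ x^3,\ 1/x^6\bigr),\\
x_{3,1}^1=-x^7/(x^6)^2,\qquad x_{3,2}^1=x^6(x^7-x^8+x^1),
\end{gather*}
and the drift terms are $\alpha^2=0$ and $\alpha^3=-x^1$. On $x^6=0$ we have $D\subset G_{-1}$. By Corollary~\ref{cor:reg}, no transformation into \eqref{eq:form} exists around these points.

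\section{Conclusion}

Under the constant dimension assumptions of \citet{GKS21}, their characterization follows from the Frobenius theorem, one additional involutive distribution and one induction along the derived flag. The proof gives the transformation in closed form in terms of a flat output, and it determines the points around which a transformation exists.

\end{document}
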